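# Polynomial approximation of Huff curves at the unconstrained rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huff curves, the depth duration curves of storm rainfall, form an ordered family of cumulative distribution functions (cdfs) on [0,1] and are commonly fitted by polynomials. We ask how much accuracy is lost when the polynomials must be ordered cdfs as well, and we show that no power rate is lost. Let $\alpha>0$. Suppose that for every $m\ge0$ each curve is uniformly within $H(m+1)^{-\alpha}$ of a polynomial of degree at most $m$. Then for every $m\ge1$ the family is within $C_\alpha Hm^{-\alpha}$ of an ordered family of polynomial cdfs of degree at most $m$. The constant depends neither on the number of curves nor on the gaps between them. As an application, we consider regression with $N$ observations per curve, uncorrelated errors, a known variance bound and known $\alpha$. A uniform prior on the polynomial families has average in-sample posterior risk $O(N^{-2\alpha/(2\alpha+1)})$, uniformly in the number of curves.

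**AMS subject classifications:** Primary 41A29, 41A25; secondary 62G08.

**Keywords and phrases:** Huff curves, non-crossing curves, stochastic ordering, shape preserving approximation, Bernstein polynomial.

## 1. Introduction

We study the approximation of $K$ monotone, non-crossing curves by polynomials that are also monotone and non-crossing. The question comes from the work of Guha, Roy and Roy [7] on Huff curves [8], in which two polynomial fits are compared. The linear programming fit of [3] imposes the constraints on a grid, and may violate them between grid points. The Bayesian fit of [7] imposes them on Bernstein coefficients, which is sufficient but not necessary. It is natural to ask what the exact constraints cost, and whether the cost grows with $K$. Such constraints also arise in quantile regression [2].

For one curve the answer is classical. DeVore [5] proved Jackson's theorem for monotone polynomials. Later work showed that an unconstrained rate $m^{-\alpha}$ always implies the same monotone rate; see [9, Section 11] and the references therein. The two errors need not be comparable degree by degree [12]. For many curves, one can apply the same positive linear operator to each. The operators of [10] preserve monotonicity and end values, and give the rate $m^{-\alpha}$ for $\alpha<2$. By Korovkin's theorem, however, positive linear operators cannot improve on $m^{-2}$; see [6]. One can also approximate the curves separately and shift them apart, but this loses a factor $K$ and moves the end values. We know of no earlier result for polynomials that gives the rate $m^{-\alpha}$ uniformly in $K$ from the unconstrained rate when $\alpha\ge2$.

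We prove such a result for every $\alpha>0$, keeping the monotonicity, the ordering and the end values exactly. The curves may touch and may have flat parts. We then deduce a posterior risk bound that does not depend on $K$. The proofs are in the appendix.

## 2. Huff curves

A Huff curve gives a quantile of the fraction of a storm's rain that has fallen by a given fraction $x$ of its duration. Different quantile levels give ordered curves. Accordingly, we call $\mathbf F=(F_1,\dots,F_K)$ a *Huff family* if each $F_k$ is continuous and nondecreasing on $[0,1]$, with
$$F_k(0)=0,\qquad F_k(1)=1,\qquad F_1\le F_2\le\dots\le F_K .$$
Let $\mathcal H_m^K$ be the set of Huff families made of polynomials of degree at most $m$.

The prior in [7] is supported on the subset $\mathcal B_m^K\subset\mathcal H_m^K$ of families
$$P_k(x)=\sum_{i=0}^m g_{k,i}\binom mi x^i(1-x)^{m-i}$$
whose coefficients $g_{k,i}$ are nondecreasing in both indices. Sign restrictions on Bernstein coefficients are known to slow down approximation [11]. The following example shows the effect in the present setting.

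**Proposition 1.** *Let $F_1(x)=x$ and $F_2(x)=x+x(1-x)(x-\frac12)^2$, so that $\mathbf F\in\mathcal H_4^2$. There is $c>0$ such that $\max_k\|F_k-P_k\|_\infty\ge c/m$ for all $m\ge1$ and all $\mathbf P\in\mathcal B_m^2$.*

The next section shows that this loss is not caused by the shape constraints themselves.

## 3. Rate of approximation

Let $E_m(F)$ be the uniform distance on $[0,1]$ from $F$ to the polynomials of degree at most $m$. The constrained error of a family is
$$E_m^\uparrow(\mathbf F)=\min_{\mathbf P\in\mathcal H_m^K}\ \max_{1\le k\le K}\|F_k-P_k\|_\infty .$$
Fix $\alpha>0$. We use two assumptions.

- A1: $\mathbf F=(F_1,\dots,F_K)$ is a Huff family.
- A2: $E_m(F_k)\le H(m+1)^{-\alpha}$ for all $k$ and all $m\ge0$.

Assumption A2 concerns one curve at a time. By Jackson's theorem it holds when the curves lie in a Hölder ball of order $\alpha$. It also allows singularities at the ends. For instance, $x^a$ satisfies it with $\alpha=2a$.

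**Theorem 1.** *For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$, such that A1 and A2 imply*
$$E_m^\uparrow(\mathbf F)\le C_\alpha H\,m^{-\alpha}\qquad\text{for all } m\ge1 .$$

Since $E_m^\uparrow(\mathbf F)\ge\max_kE_m(F_k)$, the rate cannot be improved.

**Remark 1.** *The theorem holds for any totally ordered set of cdfs satisfying A2, such as the curves of all quantile levels. Indeed, $\mathcal H_m^1$ is compact and the constraints are closed, so Tychonoff's theorem applies. For finite $K$ and $m\ge2$, the order can be made strict on $(0,1)$ at arbitrarily small cost by mixing with the family $x+(k/K)x(1-x)$.*

The proof has three stages. A duality argument first replaces the curves by smooth ordered curves that are nearly monotone. A nonlinear correction then gives them a positive slope without disturbing their order. The last stage passes to polynomials. Here the difficulty is that polynomials cannot have compact support, so a correction at one place may reverse the order at a distant place where two curves touch. We arrange that every such error is dominated by a gap that is available at the distant place.

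## 4. Bayesian estimation

### 4.1. Model and prior specification

As in [7], suppose that
$$Y_{ik}=F_k(x_{ik})+\epsilon_{ik},\qquad 1\le i\le N,\quad 1\le k\le K,$$
where the design points $x_{ik}\in[0,1]$ are fixed and arbitrary.

- A3: The errors are uncorrelated, with mean zero and variance at most a known $v^2>0$.

For $m\ge2$, the set $\mathcal H_m^K$ is a convex body of dimension $K(m-1)$. We give it the uniform prior. Let $\Pi(\cdot\mid\mathbf Y)$ be the posterior under the working model of independent $N(0,v^2)$ errors.

### 4.2. Posterior risk

**Theorem 2.** *Under A1 and A3, for every $m\ge2$,*
$$\mathrm E\int\frac1{KN}\sum_{i,k}\{P_k(x_{ik})-F_k(x_{ik})\}^2\,\Pi(d\mathbf P\mid\mathbf Y)\le E_m^\uparrow(\mathbf F)^2+\frac{3v^2(m-1)}N .$$
*If A2 also holds and $m=1+\lceil N^{1/(2\alpha+1)}\rceil$, the right side is at most $(C_\alpha^2H^2+6v^2)N^{-2\alpha/(2\alpha+1)}$ for every $K$.*

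Thus every posterior draw is a Huff family, and the risk bound has the usual rate for one unconstrained curve.

## 5. Discussion

The polynomial degree needed for a set of Huff curves is governed, up to a constant, by the power rate of the individual curves. Passing from deciles to percentiles, or to all quantile levels, does not change the bound as long as A2 holds. The constraints defining $\mathcal H_m^K$ say that $2K-1$ polynomials are nonnegative on $[0,1]$, so least squares over this set is a semidefinite program.

We have not tried to make $C_\alpha$ small. The choice of degree in Theorem 2 uses $\alpha$, and we do not treat its selection from data.

## 6. Appendix

### 6.1. Proofs

Theorem 1 rests on six lemmas. Put
$$\kappa=\lfloor\alpha/2\rfloor,\qquad r=2\kappa+3,\qquad b=r+2,$$
so that $2\kappa-1<\alpha<2\kappa+2$. The letters $c,C$ denote positive constants depending only on $\alpha$. Write $\|g\|_I$ for the uniform norm on $I$, and let $\langle u\rangle=1+|u|$ and $I_j=[j-1,j+1]$. Fix a smooth partition of unity $\chi_j=\chi(\cdot-j)\ge0$, $j\in\mathbb Z$, with $\chi_j$ supported in $I_j$. Taylor's formula and equivalence of norms on polynomials give
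$$\|g^{(l)}\|_I\le C\Big(\int_I|g|+\|g^{(r)}\|_I\Big),\qquad 0\le l\le r,\quad 1\le|I|\le2. \tag{6.1}$$

Fix an integer $n\ge8$. *Periodic* means $2n$-periodic, and all choices indexed by integer nodes are made periodically. Let $\mathcal T_m$ be the trigonometric polynomials in $\pi y/n$ of degree at most $m$, and let $d(y)$ be the distance from $y$ to $n\mathbb Z$. A *weight* is a positive periodic function $W$ with
$$W(z)\le\langle z-y\rangle^bW(y)\qquad\text{for all }y,z.$$
Sums, maxima, minima and positive multiples of weights are weights.

For the proof of Theorem 1 we replace $F_k$ by the rescaled function
$$y\mapsto H^{-1}n^\alpha F_k\big(\tfrac12(1-\cos(\pi y/n))\big),$$
and keep its name. It is even, periodic and nondecreasing on $[0,n]$. By A2 it is within $(n/(m+1))^\alpha$ of an even element of $\mathcal T_m$. Take these approximants for $m=0,1,2,4,\dots$. By Bernstein's inequality, the difference of successive approximants at degree $2^i$ has $l$th derivative at most $C(2^i/n)^{l-\alpha}$. Summing separately over $2^i\le n$ and $2^i>n$ gives even $T_k\in\mathcal T_n$ with
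$$\|T_k^{(l)}\|_\infty\le C\quad(\alpha<l\le r),\qquad \|(F_k-T_k)^{(l)}\|_\infty\le C\quad(0\le l<\alpha). \tag{6.2}$$

The first lemma is local. It compares atomic measures by interpolating at their atoms, a device used for mixtures in [14].

**Lemma 1.** *Let $\kappa\ge1$ and let $g_1\le\dots\le g_K$ on $[-2,2]$. Suppose that $g_k=q_k+f_k$, where $q_k$ is a polynomial of degree at most $2\kappa+1$ and $\|f_k\|_{C^{2\kappa-1}[-2,2]}\le1$. Then there are polynomials $p_k$ of degree at most $2\kappa+1$ with $p_1\le\dots\le p_K$ on $I_0$ and $\|p_k-q_k\|_{I_0}\le C$. If $g_k(0)$ does not depend on $k$, we can also have $p_k(0)=g_k(0)$.*

*Proof.* Let $L_k$ interpolate $g_k$ at $\pm2$ and at any $2\kappa$ distinct points of $I_0$. Write $f_k$ as its chord over $[-2,2]$ plus $(4-y^2)h$. Then $h$ is bounded in $C^{2\kappa-1}(I_0)$, so Newton's formula bounds its interpolant at the $2\kappa$ points. Hence $\|L_k-q_k\|_{I_0}\le C_1$, wherever the points are.

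Next, every finite positive measure $\psi$ on $I_0$ shares its moments up to order $2\kappa+1$ with a positive measure $\mu$ carried by $\pm2$ and at most $\kappa$ points of $I_0$. If $\psi$ is carried by at most $\kappa$ points, take $\mu=\psi$. Otherwise let $\sum a_i\delta_{z_i}$ be the $\kappa$-point Gauss rule for $(4-y^2)\psi$. Give $z_i$ the mass $a_i/(4-z_i^2)$, and choose masses at $\pm2$ to match the moments of orders 0 and 1. All moments up to order $2\kappa+1$ then match. Integrating $(2\pm y)\prod(y-z_i)^2$ shows that the masses at $\pm2$ are nonnegative.

Call the last case of the lemma the pinned case, and assume there that $g_k(0)=0$. Let $\mathcal C$ be the compact convex set of $K$-tuples of polynomials of degree at most $2\kappa+1$ with $\|p_k-q_k\|_{I_0}\le2C_1+1$, and with $p_k(0)=0$ in the pinned case. Suppose that no tuple in $\mathcal C$ is ordered on $I_0$. Separate the set of differences $(p_{k+1}-p_k)_k$ from the cone of tuples of nonnegative continuous functions. This gives positive measures $\psi_1,\dots,\psi_{K-1}$ on $I_0$ such that, with $\psi_0=\psi_K=0$,
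$$\sum_{k=1}^K\int p_k\,d(\psi_{k-1}-\psi_k)<0\qquad\text{on }\mathcal C. \tag{6.3}$$
In the pinned case, add nonnegative multiples of $\delta_0$ to $\psi_0,\dots,\psi_K$ to make their total masses equal. This does not affect (6.3).

Let $\mu_k$ correspond to $\psi_k$ as above, and choose $L_k$ to interpolate $g_k$ at all atoms of $\mu_{k-1}$ and $\mu_k$. Put $p_k=L_k$, or $p_k=L_k-L_k(0)$ in the pinned case. This tuple is in $\mathcal C$, and the sum in (6.3) equals
$$\sum_{k=1}^K\int g_k\,d(\mu_{k-1}-\mu_k)=\sum_{k=1}^{K-1}\int(g_{k+1}-g_k)\,d\mu_k\ge0 .$$
The terms with $\mu_0$ and $\mu_K$ vanish in both cases. This contradicts (6.3). □

**Lemma 2.** *There are smooth, even, periodic functions $Q_1\le\dots\le Q_K$, with $Q_k=F_k$ at $0$ and $n$, such that*
$$\|Q_k-F_k\|_\infty\le C,\qquad\|Q_k^{(r)}\|_\infty\le C,\qquad Q_k'\ge-C\min(1,d)\ \text{ on }[0,n].$$

*Proof.* If $\kappa\ge1$, apply Lemma 1 around each integer $j$, taking for $q_k$ the Taylor polynomial of $T_k$ at $j$. By (6.2) its hypothesis holds after division by a constant. Use the pinned case when $j\in n\mathbb Z$, and call the resulting polynomials $p_{j,k}$. If $\kappa=0$, let $p_{j,k}$ be the chord of $F_k$ over $I_j$, except that for $j\in n\mathbb Z$, where $T_k'(j)=0$, we take the constant $F_k(j)$.

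In both cases the $p_{j,k}$ are ordered on $I_j$, and $p_{j,k}-T_k$ is bounded in $C^r(I_j)$. Let $Q_k$ be the even part of $\sum_j\chi_jp_{j,k}$. Then $Q_k-T_k$ is bounded in $C^r$, which gives every claim except the last.

The derivative of an even periodic function vanishes on $n\mathbb Z$. Hence $|(Q_k-T_k)'|\le C\min(1,d)$, and it suffices to prove the last claim for $T_k$. If $\alpha>2$, the same argument applies to $F_k-T_k$, and $F_k'\ge0$ on $[0,n]$. If $\alpha\le2$, then $\|T_k'''\|_\infty\le C$. For $1\le y\le n-1$ this gives
$$2T_k'(y)\ge F_k(y+1)-F_k(y-1)-C\ge-C.$$
It also gives $T_k''(0)\ge2(F_k(1)-F_k(0))-C\ge-C$, so $T_k'(y)\ge-Cy$ on $[0,1]$. The other end is symmetric. □

From now on a prime denotes $\partial/\partial y$ and a dot denotes $\partial/\partial t$, where $t$ is a continuous index for the curves. Statements about $t$-derivatives hold for almost every $t$. The next lemma treats flat and steep parts of a curve differently, an idea that goes back to [5].

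**Lemma 3.** *For $1\le t\le K$ there are smooth, even, periodic functions $G_t$ and even weights $\sigma_t\le1$ with the following properties. Both are Lipschitz in $t$, $G$ is piecewise $C^1$ in $t$, and $\sigma_t=1$ where $d\le3$. Moreover:*

*(a) $\dot G\ge0$ and $\|G_k-F_k\|_\infty\le C$. Also $G_t(0)=0$, and $G_t(n)$ is independent of $t$ and at least $F_1(n)$.*

*(b) $|G^{(r)}|\le C\sigma$, and $G'\ge c\,\sigma\min(1,d)$ on $[0,n]$.*

*(c) $|\dot\sigma_t(y)|\le C\min_{|z-y|\le1}\dot G_t(z)$.*

*Proof.* Define $F=F_t$ and $Q=Q_t$ by linear interpolation in $k$. Let $\bar F$ equal $F$ on $[0,n]$, extended continuously by constants. Let $w$ be the probability density proportional to $(1+u^2)^{-b/2}$, and put
$$\ell=\bar F*w,\qquad S(y)=\ell'(y)=\int w(z-y)\,d\bar F(z).$$
We have $w(z)\le\langle z-y\rangle^bw(y)$, so $S$ and $\dot\ell$ satisfy the same inequality. Since $|w^{(l)}|\le Cw$, we also have $|\dot S|\le C\dot\ell$ and $|\ell^{(l)}|\le CS$ for $1\le l\le r$.

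*Step 1: a measure of steepness.* Fix $y\in[1,n-1]$. Let $o_+=F(y+1)-F(y)$, $o_-=F(y)-F(y-1)$ and $o=\min(o_+,o_-)$. Apply (6.1) to $Q-F(y)$ on the corresponding unit interval, and then Taylor's formula. This gives
$$|Q^{(l)}(y)|\le C(1+o)\quad(1\le l\le r),\qquad|\bar F(z)-F(y)|\le C(1+o)\langle z-y\rangle^r. \tag{6.4}$$
Put
$$A_\pm=\int_0^\infty|\bar F(y\pm u)-F(y)|\,w(u)\,du,\qquad A=A_++A_-.$$
Monotonicity gives $o_\pm\le CA_\pm$ and $o_\pm\le CS$, and (6.4) gives $A\le C(1+o)$. Also $S\le CA$, because $w(u)\le C\int_u^\infty w$ for $u\ge0$. Consequently $\min(A_+,A_-)\ge2c_1A-C$ for some $c_1\in(0,1/4)$, and
$$|\ell-F|=|A_+-A_-|\le(1-4c_1)A+C .$$

Let $s$ be smooth and odd, with $0\le s\le1$ on $[0,\infty)$ and $s=1$ on $[\delta,\infty)$, where $\delta<1$. Define
$$\Delta(y)=\int\bar F(y+u)\,s(u)w(u)\,du .$$
Then $0\le A-\Delta\le C\delta(o_++o_-)\le C\delta A$. Fix $\delta$ so that $\Delta\ge(1-2c_1)A$. On $[1,n-1]$ we obtain
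$$|\ell-Q|\le(1-2c_1)\Delta+C,\qquad cS\le\Delta\le C(1+S). \tag{6.5}$$
Since $|s|\le1$ and $\bar F$ is nondecreasing in both variables,
$$|\Delta'|\le\ell',\qquad|\dot\Delta|\le\dot\ell. \tag{6.6}$$

*Step 2: the correction.* Fix a smooth concave $\Psi$ with $\Psi(z)=z$ for $z\le1$ and $\Psi(z)=2$ for $z\ge3$. For a large constant $M$, let $\lambda(z)=M\Psi(z/M)/z$. Then $0<\lambda\le1$ and $z|\lambda'(z)|\le\lambda(z)$. Also $\lambda=1$ on $[0,M]$, and $z\lambda(z)\ge M$ for $z\ge M$. On $[1,n-1]$ put
$$R=Q+\lambda(\Delta)(\ell-Q).$$
For large $M$, (6.5) gives $|\ell-Q|\le(1-c_1)\Delta$ and $S\ge c\Delta$ wherever $\Delta\ge M$. Let $\partial$ be either partial derivative. By (6.6),
$$\partial R=(1-\lambda)\partial Q+\lambda\,\partial\ell+\lambda'(\Delta)(\ell-Q)\,\partial\Delta\ \ge\ (1-\lambda)\partial Q+c_1\lambda\,\partial\ell .$$
Thus $\dot R\ge0$. Where $\Delta\le M$ we have $R'=S$. Elsewhere $R'\ge cM-C$, with constants independent of $M$. Fix $M$ so large that $R'\ge\min(1,S)$, and that $S\le2^b$ implies $\Delta<M$.

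By (6.4) and (6.5), the derivatives of $\Delta$ and of $\ell-Q$ of orders $0,\dots,r$ are at most $C(1+\Delta)$ in absolute value. Since $|\lambda^{(l)}(z)|\le C\langle z\rangle^{-1-l}$, the chain rule shows that $R-Q$ is bounded in $C^r[1,n-1]$.

*Step 3: the ends.* Let $\gamma$ be smooth, even and periodic, with values in $[0,1]$ and derivatives up to order $r$ bounded by $C$. Take it equal to 0 where $d\le1$ and to 1 where $d\ge2$. On $[0,n]$ define $\zeta$ by
$$\zeta(0)=0,\qquad\zeta'=(1-\gamma)d+\gamma\{y^{-2}+(n-y)^{-2}\}.$$
Then $0\le\zeta\le C$ and $|\zeta^{(r)}|\le C\langle d\rangle^{-2}$. Put
$$G=Q+\gamma(R-Q)+C_2\zeta,\qquad\sigma=\min\{1,\ S+16\langle d\rangle^{-2}\}$$
on $[0,n]$, and extend both evenly and periodically. The extension of $G$ is smooth, because $G-Q$ is a linear function of $d^2$ near each end. Property (a) is now immediate.

Where $d\le2$ we have $G'\ge-Cd+C_2\zeta'\ge d$ if $C_2$ is large. Where $d\ge2$ we have $G'\ge\min(1,S)+C_2d^{-2}\ge c\sigma$. Also $|G^{(r)}|\le C$ everywhere.

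If $y\in[0,n]$ and $\sigma(y)<1$, then $d>2$ and $S\le2^b$ on $[y-1,y+1]$. Hence $\Delta<M$ and $G=\ell+C_2\zeta$ there. This gives $|G^{(r)}(y)|\le C\sigma(y)$ and
$$|\dot\sigma(y)|\le C\dot\ell(y)\le C\min_{|z-y|\le1}\dot G(z).$$
For almost every $t$ with $\sigma_t(y)=1$ we have $\dot\sigma_t(y)=0$. This proves (b) and (c). □

Call a smooth function $D\ge0$ *thick on $I_j$* if $\|D\|_{I_j}>0$ and $\|D^{(r)}\|_{I_j}\le2^{-r-2}\|D\|_{I_j}$. A thick function may have zeros. The next proof uses the known criterion for separation by polynomials, which comes from Helly's theorem; see [13].

**Lemma 4.** *If $D$ is thick on $I=I_j$ and $f\in C^r(I)$, there is a polynomial $q$ of degree less than $r$ with $|f-q|\le2^{r+1}\|f^{(r)}\|_I\,D/\|D\|_I$ on $I$.*

*Proof.* Assume $\|D\|_I=1$. For distinct $y_0,\dots,y_r\in I$ let $\omega_i=\prod_{l\ne i}|y_i-y_l|$, and let $L$ interpolate $D$ at these points. In terms of divided differences,
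$$D(y)-L(y)=\big([y_1,\dots,y_r,y]D-[y_0,\dots,y_r]D\big)\prod_{i=1}^r(y-y_i).$$
Hence $\|D-L\|_I\le1/2$. Lagrange's formula gives $\|L\|_I\le2^r\sum D(y_i)/\omega_i$, so $\sum D(y_i)/\omega_i\ge2^{-r-1}$.

Let $\eta=2^{r+1}\|f^{(r)}\|_I$, and let numbers $v_i$ range over $|v_i-f(y_i)|\le\eta D(y_i)$. Their $r$th divided difference fills an interval with center $[y_0,\dots,y_r]f$ and radius at least $\|f^{(r)}\|_I$. This interval contains zero. So some polynomial of degree less than $r$ satisfies the required inequality at any $r+1$ given points. The constraints are closed convex sets in a space of dimension $r$, and those at $r$ distinct points have bounded intersection. Helly's theorem completes the proof. □

**Lemma 5.** *Let $W$ be a weight, and for each $i$ let $D_i$ be thick on $I_i$. If $f$ is smooth and periodic with $|f^{(r)}|\le W$, there is $p\in\mathcal T_{Cn}$ with*
$$|f-p|\le C\sum_i\chi_i\,W(i)\frac{D_i}{\|D_i\|_{I_i}},\qquad|(f-p)^{(l)}|\le CW\quad(0\le l\le r). \tag{6.7}$$

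*Proof.* Take $q_i$ from Lemma 4 and let $g=\sum\chi_iq_i$. By (6.1), both bounds in (6.7) hold with $g$ in place of $p$. On $[i,i+1]$ we have $g=q_i+\chi_{i+1}(q_{i+1}-q_i)$ and $|q_{i+1}-q_i|\le CW(i)$. Hence $|g^{(r+1)}|\le CW$.

Fix a real Schwartz function $h$ whose Fourier transform has compact support and equals 1 near zero. For $a\ge1$, let $p_1$ be the convolution of $g$ with $a\,h(a\,\cdot)$. All moments of $h$ of positive order vanish, so Taylor's formula gives, for $l\le r$,
$$|(g-p_1)^{(l)}(y)|\le CW(y)\int a|h(au)|\,|u|^{r+1-l}\langle u\rangle^b\,du\le CW(y)/a .$$
Fix $a$ so that this is at most $W(y)/2$. Then $p_1\in\mathcal T_{Cn}$.

Repeat the construction with $g-p_1$ and $W/2$ in place of $f$ and $W$, and continue. The resulting $p_1,p_2,\dots$ lie in the same space $\mathcal T_{Cn}$. The bounds on the errors and remainders halve at each step, so $p=\sum p_\nu$ converges and satisfies (6.7). □

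**Lemma 6.** *There is $\varepsilon>0$, depending only on $\alpha$, with the following property. For $t\in\mathbb R$ let $G_t$ be smooth and periodic, and let $\sigma_t$ be a weight. Suppose that both are locally Lipschitz in $t$, that $G$ is piecewise $C^1$ in $t$, and that for every integer $j$,*
$$\dot G\ge0,\qquad|G^{(r)}|\le\sigma,\qquad|\dot\sigma_t(j)|\le\varepsilon\int_{I_j}\dot G_t,\qquad\lim_{|t|\to\infty}\sigma_t(j)=\infty .$$
*Then there are $P_t\in\mathcal T_{Cn}$, nondecreasing in $t$, with $|(P_t-G_t)^{(l)}|\le C\sigma_t$ for $0\le l\le r$. Moreover $P_t(y)=G_t(y)$ at every $y$ where $G_t(y)$ does not depend on $t$.*

*Proof.* Let $M$ be a large constant, unrelated to that of Lemma 3. Until $M$ is fixed, $c$ and $C$ do not depend on it.

*Step 1: local clocks.* We regard $t$ as time, and give each node $j$ a clock $u_j$ defined by
$$u_j(0)=0,\qquad\dot u_j(t)=\frac1{M\sigma_t(j)}\int_{\mathbb R}\dot G_t(y)\langle y-j\rangle^{-b-r-2}\,dy .$$
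The weight inequality gives
$$\dot u_j\le\langle i-j\rangle^{2b+r+2}\,\dot u_i. \tag{6.8}$$
Put $\varepsilon=2^{-b-r-2}/(5M)$. Then $|\partial_t\log\sigma_t(j)|\le\dot u_j/5$. Thus $u_j$ maps $\mathbb R$ onto $\mathbb R$, and $\sigma_t(j)$ changes by a factor of at most 2 while $u_j$ advances by at most 2.

For a compact time interval $J$, let $D_J\ge0$ be the increment of $G$ over $J$, and let $W_J=\max_{t\in J}\sigma_t$. Then $W_J$ is a weight and $|D_J^{(r)}|\le2W_J$. By (6.1) and Taylor's formula,
$$|D_J^{(l)}(y)|\le C\big(\|D_J\|_{I_j}+W_J(j)\big)\langle y-j\rangle^{b+r},\qquad l\le r. \tag{6.9}$$
The definition of the clock gives
$$\int D_J(y)\langle y-j\rangle^{-b-r-2}\,dy=M\int_J\sigma_t(j)\,du_j(t). \tag{6.10}$$

If $u_j$ advances by at least 1 on $J$, the right side of (6.10) is at least $MW_J(j)/2$. To see this, use a subinterval of clock length 1 containing a maximum point of $\sigma_t(j)$. For large $M$, (6.9) then implies that
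$$\|D_J\|_{I_j}\ge cMW_J(j),\quad\text{and }D_J\text{ is thick on }I_j. \tag{6.11}$$
If $u_j$ advances by at most 2 on $J$, then (6.10), (6.1) and (6.9) give
$$|D_J^{(l)}(y)|\le CM\sigma_t(j)\langle y-j\rangle^{b+r},\qquad t\in J,\quad l\le r. \tag{6.12}$$

*Step 2: one polynomial for each window.* For $\nu\in\mathbb Z$ choose $t_{j,\nu}$ with $u_j(t_{j,\nu})=\nu$. Call $J_{j,\nu}=[t_{j,\nu-1},t_{j,\nu+1}]$ a *window* of node $j$. Let $\bar G_{j,\nu}$ be the average of $G_t$ at the three times $t_{j,\nu-1},t_{j,\nu},t_{j,\nu+1}$.

Fix $J=J_{j,\nu}$. For each node $i$ we choose an interval $J(i)\supset J$. If $u_i$ advances by at least 1 on $J$, let $J(i)=J$. Otherwise $J$ contains at most one of the times $t_{i,\nu'}$, and we let $J(i)$ be a window of node $i$ containing $J$. In both cases, (6.11) shows that $D_{J(i)}$ is thick on $I_i$, with norm at least $cMW_J(i)$. Lemma 5 gives $p_{j,\nu}\in\mathcal T_{Cn}$ with
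$$|p_{j,\nu}-\bar G_{j,\nu}|\le\frac CM\sum_i\chi_iD_{J(i)},\qquad|(p_{j,\nu}-\bar G_{j,\nu})^{(l)}|\le CW_J. \tag{6.13}$$

*Step 3: gluing.* Let $\phi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with a Schwartz probability density whose Fourier transform has compact support. Put $\phi_j=\phi(\cdot-j)$. Then $\sum\phi_j=1$, and $\phi>0$ because the density is analytic. Define
$$p_j(t)=p_{j,\nu}+(u_j(t)-\nu)(p_{j,\nu+1}-p_{j,\nu})\quad\text{for }t\in[t_{j,\nu},t_{j,\nu+1}],$$
and let $P_t=\sum_{j\in\mathbb Z}\phi_j\,p_j(t)$. The periodization of $\phi_j$ is in $\mathcal T_{Cn}$ by Poisson summation. Hence $P_t\in\mathcal T_{Cn}$.

Fix a time $t$ different from all $t_{j,\nu}$. For each $j$ take $\nu$ with $t_{j,\nu}<t<t_{j,\nu+1}$, and put
$$Z_j=\bar G_{j,\nu+1}-\bar G_{j,\nu}=\tfrac13\big(G_{t_{j,\nu+2}}-G_{t_{j,\nu-1}}\big)\ge0 .$$
Both windows $J$ of node $j$ that contain $t$ satisfy $D_J\le3Z_j$. For either of them, $J(i)$ is a window of node $j$ or of node $i$ that contains $t$. So $D_{J(i)}\le3(Z_j+Z_i)$, and (6.13) yields
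$$\dot P_t\ge\Big(1-\frac CM\Big)\sum_j\phi_j\dot u_jZ_j-\frac CM\sum_i\chi_iZ_i\sum_j\phi_j\dot u_j .$$
On $I_i$, (6.8) and the rapid decay of $\phi$ give $\sum_j\phi_j\dot u_j\le C\dot u_i\le C\phi_i\dot u_i$. Therefore
$$\dot P_t\ge\Big(1-\frac CM\Big)\sum_j\phi_j\dot u_jZ_j.$$
Fix $M$ so large that this is nonnegative.

Finally, if $t\in J_{j,\nu}$, then $\bar G_{j,\nu}-G_t$ is an average of signed increments covered by (6.12). Together with (6.13), this gives
$$|(p_j(t)-G_t)^{(l)}(y)|\le C\sigma_t(y)\langle y-j\rangle^{2b+r}.$$
Differentiating $P_t-G_t=\sum\phi_j(p_j(t)-G_t)$ proves the error bound. If $G_t(y)$ does not depend on $t$, every $D_J$ vanishes at $y$, and (6.13) gives $P_t(y)=G_t(y)$. □

#### 6.1.1. Proof of Theorem 1

*Proof.* Take $G$ and $\sigma$ from Lemma 3. The function $e=(1-\gamma)d^2+\gamma$ is smooth, vanishes on $n\mathbb Z$, and satisfies $e\ge\min(1,d^2)$ and $|e^{(r)}|\le C$. For $t\notin[1,K]$, let $t^*$ be the nearest point of $[1,K]$ and set
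$$G_t=G_{t^*}+(t-t^*)e,\qquad\sigma_t=\sigma_{t^*}+|t-t^*|.$$
Then $|G^{(r)}|\le C_3\sigma$ for all $t$. For an integer $\rho\ge1$ put
$$\tilde G_t(y)=\rho^rG_t(y/\rho),\qquad\tilde\sigma_t(y)=C_3\sigma_t(y/\rho).$$
These have period $2\rho n$, the function $\tilde\sigma_t$ is a weight for that period, and $|\tilde G^{(r)}|\le\tilde\sigma$. We also have
$$|\partial_t\tilde\sigma_t(j)|\le C\rho^{2-r}\int_{I_j}\partial_t\tilde G_t .$$
For $t\in[1,K]$ this follows from Lemma 3(c). For other $t$ it follows from the lower bound on $e$. Since $r\ge3$, Lemma 6 applies with $\rho n$ in place of $n$ once $\rho$ is large.

Undo the dilation and take even parts. We obtain even $P_1\le\dots\le P_K$ in $\mathcal T_{C\rho n}$ that agree with $G_k$ at $0$ and $n$ and satisfy
$$|(P_k-G_k)^{(l)}|\le C\rho^{l-r}\sigma_k\le C\sigma_k/\rho,\qquad l=0,1,2.$$
The function $(P_k-G_k)'$ vanishes at $0$ and $n$, and $\sigma_k=1$ where $d\le3$. Hence
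$$|(P_k-G_k)'|\le C\rho^{-1}\sigma_k\min(1,d).$$
By Lemma 3(b), we can fix $\rho$, depending only on $\alpha$, so that $P_k'\ge0$ on $[0,n]$.

Multiply all $P_k$ by the common factor $F_1(n)/G_1(n)$. This restores the value at $n$ and changes each $P_k$ by at most $G_1(n)-F_1(n)\le C$. Thus $\|P_k-F_k\|_\infty\le C$.

An even trigonometric polynomial is an algebraic polynomial of the same degree in $x=\frac12(1-\cos(\pi y/n))$. In the original scale we therefore have a polynomial Huff family of degree at most $C_4n$, with error at most $CHn^{-\alpha}$. For $m\ge8C_4$ take $n=\lfloor m/C_4\rfloor$. For smaller $m$ take $P_k(x)=x$. The error is then at most $1\le2H$, because $E_0(F_k)=1/2$. □

#### 6.1.2. Proof of Theorem 2

*Proof.* The argument follows the oracle inequalities of [1] and [4]. Write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product of values at the $KN$ design points. Let $q=K(m-1)$, and let $\mathbf P^*$ attain $E_m^\uparrow(\mathbf F)$.

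By convexity, the integral of the likelihood over $\mathbf P^*+s(\mathcal H_m^K-\mathbf P^*)$ is nondecreasing in $s>0$. Changing variables and differentiating at $s=1$ gives
$$\int(\mathbf P-\mathbf Y,\mathbf P-\mathbf P^*)\,\Pi(d\mathbf P\mid\mathbf Y)\le qv^2 .$$
We also have the identity
$$|\mathbf P-\mathbf F|^2=|\mathbf P^*-\mathbf F|^2+2(\mathbf P-\mathbf Y,\mathbf P-\mathbf P^*)+2(\epsilon,\mathbf P-\mathbf P^*)-|\mathbf P-\mathbf P^*|^2 .$$
The vectors $\mathbf P-\mathbf P^*$ lie in a fixed subspace of dimension at most $q$. The last two terms together are at most the squared norm of the projection of $\epsilon$ on this subspace. By A3 its mean is at most $qv^2$. Dividing by $KN$ proves the first claim, and Theorem 1 gives the second. □

#### 6.1.3. Proof of Proposition 1

*Proof.* Let $\eta=\max_k\|F_k-P_k\|_\infty$ and $D=P_2-P_1$. Put $x(s)=e^s/(1+e^s)$ and $h=m^{-1/2}$. The function $(1+e^s)^mD(x(s))$ is a nonnegative combination of $1,e^s,\dots,e^{ms}$. By the Cauchy–Schwarz inequality,
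$$D(x(h))^2\le\{1+\tanh^2(h/2)\}^m\,D(x(0))\,D(x(2h))\le2\,D(x(0))\,D(x(2h)).$$
For $0\le s\le2$, the value $(F_2-F_1)(x(s))$ lies between $cs^2$ and $Cs^2$, with absolute constants. Hence
$$(c/m-2\eta)_+^2\le4\eta\,(4C/m+2\eta),$$
so $m\eta$ is bounded below by a positive constant. □

## References

[1] Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, **46**, 745–780.

[2] Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika*, **97**, 825–838.

[3] Bonta, J. V. and Rao, A. R. (1988). Fitting equations to families of dimensionless cumulative hyetographs. *Transactions of the ASAE*, **31**, 756–760.

[4] Dalalyan, A. S., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.*, **46**, 2452–2478.

[5] DeVore, R. A. (1977). Monotone approximation by polynomials. *SIAM J. Math. Anal.*, **8**, 906–921.

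[6] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

[7] Guha, N., Roy, I. and Roy, A. (2013). Bayesian estimation of Huff curves. *Electron. J. Statist.*, **7**, 2794–2821.

[8] Huff, F. A. (1967). Time distribution of rainfall in heavy storms. *Water Resources Research*, **3**, 1007–1019.

[9] Kopotun, K. A., Leviatan, D., Prymak, A. and Shevchuk, I. A. (2011). Uniform and pointwise shape preserving approximation by algebraic polynomials. *Surveys in Approximation Theory*, **6**, 24–74.

[10] Kopotun, K. A., Leviatan, D., Prymak, A. and Shevchuk, I. A. (2016). Yet another look at positive linear operators, q-monotonicity and applications. *J. Approx. Theory*, **210**, 1–22.

[11] Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Math. Ann.*, **151**, 239–251.

[12] Lorentz, G. G. and Zeller, K. L. (1969). Degree of approximation by monotone polynomials II. *J. Approx. Theory*, **2**, 265–269.

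[13] Wąsowicz, S. (1996). Polynomial selections and separation by polynomials. *Studia Math.*, **120**, 75–82.

[14] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.
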